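# Exchange Ratio and Optimal Temperatures for Bayesian Posteriors of Misspecified Analytic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a fixed analytic energy, the low-temperature exchange ratio of the exchange Monte Carlo method is governed by one constant, and the temperatures should form a geometric progression. In Bayesian learning the energy is random and changes with the sample size $n$. We determine the setting of temperatures for this energy as $n\to\infty$. The model is analytic on a compact semianalytic set and has a square-integrable holomorphic envelope. The data are independent and identically distributed, and neither realizability nor relatively finite variance is assumed. We prove that the normalized free energy at inverse temperature $n^\tau$ is asymptotic to a random function $\ell(\tau)$ with finitely many rational affine pieces. Away from finitely many $\tau$, the exchange ratio and the symmetrized Kullback divergence are explicit functions of its slope. The least number of temperatures that achieves a prescribed exchange ratio is $\log n$ times an explicit integral of the slope, up to $o(\log n)$. The function $\ell$ can jump. If it jumps at some $\tau<1$ and the prior is bounded below, then for some $\theta>0$ the stationary round-trip rate is $O(Kn^{-\theta})$, for every choice of $K$ temperatures and of symmetric Metropolis proposals.**

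## I. INTRODUCTION

The exchange Monte Carlo (MC) method [8], also called parallel tempering, runs Markov chains at several temperatures and lets neighbouring chains swap their states. It is a standard tool for the Bayesian posteriors of mixtures, neural networks and other singular models. Its user must decide how many temperatures to take and where to put them. The usual guide is the exchange ratio, the average probability that a swap is accepted.

Nagata and Watanabe [10], [11] computed the exchange ratio and the symmetrized Kullback divergence for a fixed analytic energy $H$ at low temperature. Both depend only on the ratio of the two temperatures and on the learning coefficient $\lambda_0$, where $-\lambda_0$ is the largest pole of $\int H(w)^z\varphi(w)dw$. A geometric progression therefore makes both constant. The same law holds for systems of constant heat capacity [14]. The optimal number of temperatures and the application to Bayesian learning were left open in [10]. Later work describes good temperatures through energy fluctuations [1], [18], and bounds the spectral gap through the partition function [15] or for a fixed double well [16]. It does not determine these quantities for a singular posterior.

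In Bayesian learning, the energy is the population loss plus a random function of size $n^{-1/2}$, and the posterior has inverse temperature $n$. The random part is thus not a small correction. It can be controlled when the log-likelihood ratio has relatively finite variance, that is, when its second moment is bounded by a multiple of its mean [20]. A misspecified model need not satisfy this condition. It fails when the optimal distribution is not unique, and it can fail at a degenerate optimum. Watanabe [21] analyzed one example of the second kind. Nagayasu and Watanabe [12] treated finitely many optimal distributions, each of which satisfies the condition separately. Both papers work at a fixed power of the likelihood, whereas the exchange MC method passes through all the scales between the prior and the posterior.

In this paper we treat all these scales, under the analyticity and moment assumptions of Section II and without the variance condition. The constant $\lambda_0$ is replaced by a random rational step function of $\log\beta/\log n$, where $\beta$ is the inverse temperature. This function determines the exchange ratio away from finitely many critical scales, and the optimal number of temperatures to leading order. It gives a precise form to the idea that heat capacity measures a scale-dependent model complexity [9], [19]. We also find that sampling noise can create a first-order transition, which slows Metropolis-based exchange polynomially even when every exchange ratio is high.

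Sections II and III describe the method and its design criteria. Section IV contains the theorems and their proofs. Section V discusses two examples, and Section VI concludes.

## II. EXCHANGE MONTE CARLO METHOD

Let $X,X_1,X_2,\dots$ be independent with a common distribution. Let $p(x|w)$ be a model with prior $\varphi$ on $W\subset\mathbb R^d$. Put $f(x,w)=-\log p(x|w)$, from which any function of $x$ alone may be subtracted. We make three assumptions.

**(A1)** $W$ is nonempty, compact, and the closure of its interior. It has the form $\{w\in O:\pi_j(w)\ge0\text{ for all }j\}$, with finitely many analytic functions $\pi_j$ on an open set $O$, each component of which meets $W$. The prior is $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is analytic on $O$ and nonnegative on $W$, and $\varphi_2$ is continuous and positive on $W$. None of $\varphi_1,\pi_j$ vanishes on a nonempty open set.

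**(A2)** There is a bounded open set $\Omega\subset\mathbb C^d$ with $\Omega\cap\mathbb R^d=O$ such that, almost surely, $f(X,\cdot)$ extends to a holomorphic function on $\Omega$ that is real on $O$. Moreover $\mathbb E\sup_\Omega|f(X,\cdot)|^2<\infty$.

**(A3)** There is no nonempty open subset of $O$ on which $f(X,\cdot)$ is almost surely constant.

The first two are the usual regularity assumptions of singular learning theory [20], and the third excludes a trivial case. Define

$$L(w)=\mathbb Ef(X,w),\qquad L_n(w)=\frac1n\sum_{i=1}^nf(X_i,w),\qquad H_n=L_n-\min_WL_n,$$

and for $\beta\ge0$,

$$p_\beta(w)=\frac{e^{-\beta H_n(w)}\varphi(w)}{Z_n(\beta)},\qquad Z_n(\beta)=\int_We^{-\beta H_n(w)}\varphi(w)dw .$$

Thus $p_0$ is the prior and $p_n$ is the posterior. As in [10], we call the inverse temperature simply a temperature.

A *ladder* is a sequence $0=\beta_1<\dots<\beta_K=n$. The exchange MC method samples $\prod_jp_{\beta_j}(w_j)$ by repeating a *sweep* that consists of two steps.

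1) Each $w_j$ receives one update that preserves $p_{\beta_j}$.
2) Disjoint adjacent pairs are chosen independently of the states. Each chosen pair $(w_j,w_{j+1})$ is swapped with probability

$$\min\{1,\exp((\beta_{j+1}-\beta_j)(H_n(w_{j+1})-H_n(w_j)))\}.\tag{1}$$

## III. DESIGN OF EXCHANGE MONTE CARLO METHOD

Let $\beta<\beta'$. Let $Y,Y'$ be the values of $H_n$ at independent samples from $p_\beta,p_{\beta'}$, and let $U(\beta)=-(\log Z_n)'(\beta)$ be the mean energy. The symmetrized Kullback divergence and the exchange ratio are

$$I(\beta,\beta')=(\beta'-\beta)(U(\beta)-U(\beta')),\tag{2}$$

$$J(\beta,\beta')=\iint\min\{p_\beta(w)p_{\beta'}(w'),\,p_\beta(w')p_{\beta'}(w)\}\,dw\,dw'=\Pr(Y<Y')+\Pr(Y\le Y').\tag{3}$$

The energy is stochastically decreasing in $\beta$. Hence shrinking $[\beta,\beta']$ cannot increase $I$ or decrease $J$. We also have

$$J\ge1-\sqrt{I/2},\qquad J\ge Z_n(\beta')/Z_n(\beta).\tag{4}$$

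The first bound is Pinsker's inequality for $p_\beta\otimes p_{\beta'}$ and $p_{\beta'}\otimes p_\beta$. The second follows from (3) and $p_\beta\ge p_{\beta'}Z_n(\beta')/Z_n(\beta)$.

For the density of states $s^{\lambda-1}$ and the ratio $r=\beta'/\beta$, the two quantities are [11], [14]

$$\mathcal I(\lambda,r)=\lambda\frac{(r-1)^2}{r},\qquad\mathcal J(\lambda,r)=\frac{2\Gamma(2\lambda)}{\Gamma(\lambda)^2}\int_0^{1/(1+r)}(y(1-y))^{\lambda-1}dy .$$

We set $\mathcal J(0,r)=1$.

Fix one design criterion: either $J\ge J_0$ with $0<J_0<1$, or $I\le I_0$ with $I_0>0$. Let $K_n$ be the least length of a ladder whose adjacent pairs all satisfy it. For $\lambda>0$, let $R(\lambda)$ be the unique $r>1$ with $\mathcal J(\lambda,r)=J_0$ or $\mathcal I(\lambda,r)=I_0$, respectively. Put $R(0)=\infty$.

Finally, attach labels to the $K$ states, and let the labels follow the swaps. A *trip* is a passage of one label from $\beta_1$ to $\beta_K$ that visits neither end in between. Every round trip contains a trip.

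## IV. MAIN RESULT

A *profile* is a nondecreasing, left-continuous function $\ell:(0,\infty)\to[0,\infty)$, together with a finite set $\Sigma$ of positive rational numbers, such that $\ell$ is affine with rational coefficients on each component of $(0,\infty)\setminus\Sigma$. We write $\lambda(\tau)=\ell'(\tau)$ for $\tau\notin\Sigma$.

Let $\lambda_0$ be the learning coefficient of $H=L-\min_WL$. We take $\lambda_0=0$ if $H$ vanishes on a subset of $W$ of positive measure.

**Theorem 1:** Assume (A1)–(A3). There are at most countably many profiles $(\ell_k,\Sigma_k)$, and for each $n$ disjoint events $A_{n,k}$, such that $\Pr(A_{n,k})\to\gamma_k>0$ and $\sum_k\gamma_k=1$, with the following properties. Fix $k$ and omit it from the profile. All limits are uniform on $A_{n,k}$ as $n\to\infty$.

1) For each $\tau>0$ there is a positive integer $m(\tau)$ such that, for every fixed $y>0$,
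$$-\log Z_n(yn^\tau)=\ell(\tau)\log n-(m(\tau)-1)\log\log n+O(1).$$

2) If $\log\beta_n/\log n\to\tau\in(0,\infty)\setminus\Sigma$, then $Z_n(r\beta_n)/Z_n(\beta_n)\to r^{-\lambda(\tau)}$ for every $r>0$. In particular, under $p_{\beta_n}$ the variable $\beta_nH_n(w)$ converges in law and in moments to the gamma distribution with shape $\lambda(\tau)$. This is the point mass at $0$ if $\lambda(\tau)=0$.

3) $\ell(\tau)=\lambda_0\tau$ for $\tau\le1/2$.

We prepare three lemmas. Consider the separable real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real on $O$. By (A2), $f(X,\cdot)-L$ is a centered random element of this space with finite second moment. Let $g_1,g_2,\dots$ be orthonormal eigenvectors of its covariance that have positive eigenvalues, and let $\mathcal H$ be their closed span. Almost surely,

$$\xi_n=\sqrt n\,(L_n-L)\in\mathcal H .$$

By the central limit theorem, $\xi_n$ converges in law to a Gaussian measure $\gamma$ on $\mathcal H$, whose coordinates along the $g_j$ are independent and nondegenerate.

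For $\eta\in\mathcal H$, define $H_{n,\eta}$ and $Z_{n,\eta}$ by using $L+n^{-1/2}\eta$ in place of $L_n$. We need estimates that are uniform in the infinite-dimensional variable $\eta$. The limit of $\xi_n$ cannot simply be substituted, because the error is multiplied by $\beta n^{-1/2}$.

The first lemma says that, at any three points, $\eta$ can be imitated by a function from one finite-dimensional space. It is a form of the classical division theorem with bounds [6].

**Lemma 1:** There are $E=\operatorname{span}(g_1,\dots,g_N)$ and $C$ with the following property. For every $\eta\in\mathcal H$ there is a smooth map $P_\eta:\mathbb R^{3d}\to E$ with $\|P_\eta\|_{C^2}\le C\|\eta\|$ such that, for all $w_1,w_2,w_3\in W$, the function $P_\eta(w_1,w_2,w_3)$ agrees with $\eta$ at $w_1,w_2,w_3$.

(proof) Fix a point of $W^3$. Let $\mathcal O$ be the ring of holomorphic germs at this point, with maximal ideal $\mathfrak m$. Put $\hat\eta=(\eta(w_1),\eta(w_2),\eta(w_3))\in\mathcal O^3$. Since $\mathcal O$ is Noetherian, the module $M$ generated by all $\hat g_j$ is generated by $\hat g_1,\dots,\hat g_N$ for some $N$.

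For each $i$, the linear map from $\mathcal H$ to the finite-dimensional space $\mathcal O^3/(M+\mathfrak m^i\mathcal O^3)$ is continuous and annihilates every $g_j$. It is therefore zero. By Krull's intersection theorem, $\hat\eta\in M$ for all $\eta\in\mathcal H$.

For large $i$, consider the set of $\eta$ such that $\hat\eta=\sum_{j\le N}c_j\hat g_j$ on the polydisc of radius $1/i$, with holomorphic $c_j$ bounded by $i$. These sets are convex and symmetric, are closed by Montel's theorem, and cover $\mathcal H$. By Baire's theorem, one of them contains a ball about $0$. So on a fixed polydisc every $\eta$ has such a representation with $|c_j|\le C\|\eta\|$.

On real points, replace the $c_j$ by their real parts. Cauchy's estimates bound their derivatives on a smaller polydisc. Cover $W^3$ by finitely many smaller polydiscs, take the largest $N$, and glue the maps $\sum c_jg_j$ by a smooth partition of unity. (Q.E.D)

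We use two published results.

*Puiseux theorem with parameters* [13]. Let $v(\varepsilon,e)$ be a bounded globally subanalytic map on the product of $(0,1)$ and a ball. For almost every $e_0$ in the ball, there is an integer $q\ge1$ such that $v(\delta^q,e)$ extends analytically to a neighbourhood of $(0,e_0)$.

*Resolution of singularities* [3], [7]. Let $\Theta$ be analytic and not identically zero on any component of its domain. Over a relatively compact open subset, there is a proper analytic surjection $g$ from a manifold, which is an isomorphism over $\{\Theta\ne0\}$. The manifold is covered by countably many charts in which $\Theta\circ g$ and $\det g'$ are monomials times nonvanishing analytic functions. Locally, every analytic factor of $\Theta$ then has the same form.

We say that a set $\mathcal V\subset\mathcal H$ *has a normal form* if there exist

- finitely many triples $a_\alpha,b_\alpha,c_\alpha\in\mathbb Z^{d+1}$, where $a_\alpha,b_\alpha\ge0$, $b_\alpha\ne0$, and $c_{\alpha,i}>0$ whenever $b_{\alpha,i}=0$, and
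- a uniformly compact set $\mathcal C$ of pairs $(\psi,\omega)$ of continuous functions on $[0,1]^{d+1}$, each with $\psi>0$, $\omega\ge0$ and $\omega(0)>0$,

with the following property. For all large $n$, uniformly in $\eta\in\mathcal V$, there are $(\psi_\alpha,\omega_\alpha)\in\mathcal C$ such that for every $\beta\ge0$,

$$Z_{n,\eta}(\beta)=\sum_\alpha\int_{x\ge0,\ b_\alpha\cdot x=\log n}\exp\!\big(-\beta e^{-a_\alpha\cdot x}\psi_\alpha(e^{-x})\big)\,e^{-c_\alpha\cdot x}\,\omega_\alpha(e^{-x})\,d\sigma(x).\tag{5}$$

Here $e^{-x}$ is taken coordinatewise and $\sigma$ is surface measure. The functions $\psi_\alpha,\omega_\alpha$ may depend on $n$ and $\eta$, but not on $\beta$.

**Lemma 2:** Let $\xi\in\mathcal H$. For Lebesgue almost every $e\in E$, some neighbourhood of $\xi+e$ in $\mathcal H$ has a normal form.

(proof) *Step 1: a finite-dimensional family.* By definable choice for globally subanalytic sets [4], for $e$ in any given ball we can select a minimizer of $L+\varepsilon(\xi+e)$ on $W$ that is subanalytic in $(\varepsilon,e)$. By the Puiseux theorem, for almost every $e_0$ the substitution $\varepsilon=\delta^q$ turns it into an analytic map $v(\delta,e)$ on a ball $D$ about $(0,e_0)$, with values in $O$. Put

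$$\Psi(w,\delta,e)=(L+\delta^q(\xi+e))(w)-(L+\delta^q(\xi+e))(v(\delta,e)).$$

This function is analytic on $O\times D$. For $\delta>0$ it equals $H_{n,\xi+e}(w)$ with $n=\delta^{-2q}$.

It does not vanish identically on a component of $O\times D$. Otherwise $L$ and all elements of $E$ would be constant on an open subset of $W$. By Lemma 1 the same would hold for all elements of $\mathcal H$, contrary to (A3).

*Step 2: resolution transverse to $E$.* Resolve $\Theta=\delta\,\Psi\,\varphi_1\prod_j\pi_j$ near $W\times\{(0,e_0)\}$. By Sard's theorem, almost every $e_1$ near $e_0$ is a regular value of $e\circ g$ restricted to each coordinate subspace of each chart. It suffices to prove the assertion at such an $e_1$. Replacing $\xi$ by $\xi+e_1$, we assume $e_1=0$.

Take a point of the compact set $g^{-1}(W\times\{(0,0)\})$. The coordinates that vanish there and the components of $e\circ g$ have independent differentials. We can therefore complete them to coordinates $(u,e)$ centered at the point, with $u\in\mathbb R^{d+1}$, such that

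$$g(u,e)=(w(u,e),\delta(u,e),e),$$

and such that $\det g'$ and the factors of $\Theta$ are monomials in $u$ times nonvanishing functions. Since $\delta$ vanishes at the point, its nonvanishing factor can be absorbed into one $u_i$. Then $\delta=\pm u^{b'}$ with $b'\neq0$. Restrict the chart to a small cube in $u$ times a small ball in $e$.

Choose finitely many such charts and smooth functions $\chi\ge0$, compactly supported in them and positive at their centers, whose sum is $1$ near the compact set. Since $g$ is proper, the sum is $1$ on $g^{-1}(W\times[0,\rho]\times\{|e|\le\rho\})$ for some small $\rho>0$.

On each open $u$-orthant of a chart, the signs of $\delta$ and of the $\pi_j$ are constant. Keep the orthants on which all are positive, index them by $\alpha$, and reflect them to $u>0$. On each of them,

$$\delta=u^{b'},\qquad\Psi=u^a\psi^\circ(u,e),\qquad\varphi_1|\det g'|=u^h\omega^\circ(u,e),$$

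where $\psi^\circ,\omega^\circ$ are analytic and positive up to the boundary.

*Step 3: exact reduction.* Let $\eta=\xi+\zeta$ with $\zeta\in\mathcal H$ small. Fix $\delta\in(0,\rho)$, put $n=\delta^{-2q}$, and let $v^*$ minimize $L+\delta^q\eta$ on $W$. For $w\in\mathbb R^d$, consider the equation

$$e=P_\zeta(w,v^*,v(\delta,e)),\qquad|e|\le\rho .$$

The right side is a contraction in $e$ when $\|\zeta\|$ is small. By the implicit function theorem, the solution $w\mapsto e_w$ has $C^2$ norm at most $C\|\zeta\|$, with $C$ independent of $\delta$ and $v^*$.

For $w\in W$, the functions $L+\delta^q\eta$ and $L+\delta^q(\xi+e_w)$ agree at $w$, at $v^*$, and at $v(\delta,e_w)$. The second point minimizes the first function, and the third point minimizes the second function. Hence the two minimum values are equal, and

$$H_{n,\eta}(w)=\Psi(w,\delta,e_w)\qquad(w\in W).\tag{6}$$

*Step 4: change of variables.* Keep the map $w\mapsto e_w$ fixed. For $t\in(0,\rho)$ define the continuous function

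$$Z(t)=\int_We^{-\beta\Psi(w,t,e_w)}\varphi(w)dw .$$

By (6), $Z(\delta)=Z_{n,\eta}(\beta)$.

In each chart, the equation $e=e_{w(u,e)}$ is again a contraction for small $\|\zeta\|$. Its solution $\hat e(u)$ has $C^2$ norm $O(\|\zeta\|)$. Put $G(u)=(w(u,\hat e(u)),\delta(u))$.

Since $g$ is injective where $\Theta\circ g\ne0$, the map $G$ is injective on each open orthant. Its image consists of the pairs $(w,t)$ for which $(w,t,e_w)$ lies in the image of that orthant under $g$. The images of the coordinate hyperplanes under $G$ are null sets. Differentiating the equation for $\hat e$ gives

$$\det G'=\frac{\det g'}{\det(\mathrm{Id}-\partial_ew\cdot\nabla_we_w)} .$$

The denominator lies in $[1/2,3/2]$ and is uniformly Lipschitz in $u$. Hence, for continuous $\Phi$ with compact support in $(0,\rho)$,

$$\int\Phi(t)Z(t)dt=\sum_\alpha\int_{(0,1)^{d+1}}\Phi(u^{b'})\,e^{-\beta u^a\psi_\alpha(u)}\,u^h\,\tilde\omega_\alpha(u)\,du .$$

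Here $\psi_\alpha(u)=\psi^\circ(u,\hat e(u))$, and $\tilde\omega_\alpha$ is $\chi\omega^\circ\varphi_2$ divided by the above denominator, evaluated at $(u,\hat e(u))$. Outside the small cube, we extend $\tilde\omega_\alpha$ by zero and $\psi_\alpha$ by projection onto the cube.

As $\zeta$ and $\delta$ vary, these functions are uniformly bounded and equicontinuous. Both $\psi_\alpha$ and $\tilde\omega_\alpha(0)$ have uniform positive lower bounds. The Arzelà–Ascoli theorem supplies $\mathcal C$.

Substitute $u=e^{-x}$ and $t=e^{-T}$. Since $\Phi$ is arbitrary, for almost every $T>-\log\rho$,

$$Z(e^{-T})=\sum_\alpha\int_{x\ge0,\ b'\cdot x=T}\exp(-\beta e^{-a\cdot x}\psi_\alpha)\,e^{-(h+\mathbf 1-b')\cdot x}\,\frac{\tilde\omega_\alpha}{|b'|}\,d\sigma .$$

The right side is continuous in $T$, as one sees by rescaling the coordinates with $b'_i>0$ and using dominated convergence. The identity therefore holds at $T=-\log\delta$. This is (5) with $b=2qb'$ and $c=h+\mathbf 1-b'$. (Q.E.D)

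Each term of (5) is governed by the linear program

$$\Lambda(\tau)=\min\{c\cdot x:\ x\ge0,\ b\cdot x=1,\ a\cdot x\ge\tau\}.$$

Its value is $+\infty$ when it is infeasible. We call the numbers $a_i/b_i$ with $b_i>0$ its *ratios*.

**Lemma 3:** Let $Z_j$ be one integral of (5), with $\log n=T_j\to\infty$ and $\log\beta=S_j$. Suppose that $S_j/T_j\to\tau>0$ and that $(\psi_j,\omega_j)\to(\psi,\omega)$ in $\mathcal C$.

1) If $\Lambda(\tau)=\infty$, then $Z_j=o(e^{-CT_j})$ for every $C$.

2) Suppose $\Lambda(\tau)<\infty$, and either $\tau$ is not a ratio or $S_j-\tau T_j$ is constant. Then
$$Z_j\,e^{\mu S_j+\kappa T_j}\,T_j^{-\nu}\to C_*\in(0,\infty).$$
Here $\mu,\kappa$ and the integer $\nu\ge0$ depend only on $a,b,c,\tau$, and $\tau'\mapsto\mu\tau'+\kappa$ is a supporting line of $\Lambda$ at $\tau$. If $\tau$ is not a ratio, $C_*$ does not depend on the sequences $S_j,T_j$.

(proof) We omit $j$. In part 1), $\beta e^{-a\cdot x}\ge e^{\epsilon T}$ on the whole domain for some $\epsilon>0$, while $\int e^{-c\cdot x}d\sigma\le e^{O(T)}$. This proves the claim.

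In part 2), strict complementarity [5] gives an optimal $x^*$ and numbers $\mu\ge0$ and $\kappa$ with the following properties. The vector $\bar c=c-\mu a-\kappa b$ is nonnegative. For each $i$, exactly one of $x_i^*$ and $\bar c_i$ is positive. Exactly one of $\mu$ and $a\cdot x^*-\tau$ is positive. Duality gives the supporting line.

Put $B=\{i:\bar c_i=0\}$, $y=(x_i)_{i\notin B}$ and $z=a\cdot x-S$. We regard $y$ also as a vector with zero entries on $B$. The integrand becomes

$$e^{-\mu S-\kappa T}\exp(-e^{-z}\psi-\mu z-\bar c\cdot y)\,\omega .$$

For $i\in B$ we have $a_i+b_i>0$, because $c_i>0$ when $b_i=0$. There are three cases.

*Case $\mu=0$.* Here $b_i>0$ for all $i\in B$. Write $x_B=(T-b\cdot y)\bar x$, where $\bar x$ ranges over the simplex $\{\bar x\ge0,\ b_B\cdot\bar x=1\}$ of dimension $\nu=|B|-1$. Since $a\cdot x^*>\tau$, the set $\{a_B\cdot\bar x=\tau\}$ is null in the simplex, and $\{a_B\cdot\bar x>\tau\}$ is not.

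For fixed $y$ and almost every $\bar x$, we have $e^{-x_B}\to0$, and $\exp(-e^{-z}\psi)$ tends to the indicator of $\{a_B\cdot\bar x>\tau\}$. After division by $T^\nu$, the integrand is dominated by a multiple of $e^{-\bar c\cdot y}$. The limit is a positive multiple of $\int e^{-\bar c\cdot y}\omega(0,e^{-y})dy$, which is positive because $\omega(0)>0$.

*Case $\mu>0$, with $a_B,b_B$ linearly independent.* For fixed $(y,z)$, the vector $x_B$ ranges over the polytope

$$\{x_B\ge0:\ a_B\cdot x_B=S+z-a\cdot y,\quad b_B\cdot x_B=T-b\cdot y\}.$$

Put $\nu=|B|-2$. The $\nu$-dimensional volume of the polytope is $O((T+|z|)^\nu)$. After scaling by $1/T$, it converges to the polytope with right sides $(\tau,1)$, which contains the strictly positive point $x_B^*$. Thus its volume divided by $T^\nu$ has a positive limit, and $e^{-x_B}\to0$ outside a vanishing fraction of it.

The function $(1+|z|)^\nu\exp(-\epsilon e^{-z}-\mu z-\bar c\cdot y)$ is integrable for $\epsilon>0$. By dominated convergence, the limit is a positive multiple of

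$$\iint\exp\big(-e^{-z}\psi(0,e^{-y})-\mu z-\bar c\cdot y\big)\,\omega(0,e^{-y})\,dy\,dz\in(0,\infty).$$

*Case $\mu>0$, with $a_B,b_B$ linearly dependent.* From $a\cdot x^*=\tau$ and $b\cdot x^*=1$ we get $a_B=\tau b_B$. So $b_i>0$ on $B$, the number $\tau$ is a ratio, and $S-\tau T$ is constant. Now $z=(a-\tau b)\cdot y-(S-\tau T)$ depends only on $y$. Since $\exp(-\epsilon e^{-z}-\mu z)$ is bounded, the substitution of the first case gives a finite positive limit with $\nu=|B|-1$. (Q.E.D)

(proof of Theorem 1) Let $\mathcal U$ be the union of all open sets that have a normal form. By Lemma 2, its complement meets each translate of $E$ in a Lebesgue null set. The measure $\gamma$ is the product of a nondegenerate Gaussian on $E$ and a measure on $E^\perp$. Fubini's theorem gives $\gamma(\mathcal U)=1$.

Cover $\mathcal U$ by countably many balls that have normal forms and $\gamma$-null boundaries. Remove from each ball the preceding ones, and discard the resulting sets of measure zero. Call the remaining sets $\mathcal U_k$. They are disjoint, bounded, and have null boundaries. Thus $A_{n,k}=\{\xi_n\in\mathcal U_k\}$ satisfies $\Pr(A_{n,k})\to\gamma_k=\gamma(\mathcal U_k)$.

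Fix $k$ and the normal form of $\mathcal U_k$. Put

$$\ell=\min_\alpha\Lambda_\alpha,\qquad\tau_\alpha=\sup\{a_\alpha\cdot x:x\ge0,\ b_\alpha\cdot x=1\}.$$

For $\tau\le\tau_\alpha$, the function $\Lambda_\alpha$ is continuous, nondecreasing and piecewise affine, with finitely many pieces and rational data. Beyond $\tau_\alpha$ it is infinite.

Some $\tau_\alpha$ is infinite. Otherwise, at fixed $n$, (5) would decay exponentially in $\beta$. This is impossible, because $H_{n,\eta}$ is continuous with minimum zero and every nonempty relatively open subset of $W$ has positive prior mass. So $\ell$ is finite.

Let $\Sigma$ consist of the positive numbers that are ratios, ends of affine pieces of some $\Lambda_\alpha$, or isolated crossing points of two pieces.

To prove uniformity, take any sequences $n_j\to\infty$ and $\eta_j\in\mathcal U_k$. Pass to a subsequence along which all $(\psi_\alpha,\omega_\alpha)$ converge in $\mathcal C$. Lemma 3 gives 1), where $m(\tau)-1$ is the largest $\nu$ among the terms with $\Lambda_\alpha(\tau)=\ell(\tau)$. Since $Z_n\le1$, we have $\ell\ge0$, so $(\ell,\Sigma)$ is a profile.

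If $\tau\notin\Sigma$, every $\Lambda_\alpha$ that attains the minimum at $\tau$ coincides with $\ell$ near $\tau$. It therefore has $\mu=\lambda(\tau)$. The other terms are smaller by a power of $n$. Apply Lemma 3 to $\log\beta_n$ and to $\log\beta_n+\log r$. The constants $C_*$ are the same, so the quotient tends to $r^{-\lambda(\tau)}$. This quotient is the Laplace transform of $\beta_nH_n$ at $r-1$, and $r-1$ ranges over a neighbourhood of zero. This proves 2).

Finally, $\sup_W|H_n-H|=O(n^{-1/2})$ on $A_{n,k}$. For $\beta\le\sqrt n$, $Z_n(\beta)$ is thus comparable to $\int e^{-\beta H}\varphi\,dw=\beta^{-\lambda_0+o(1)}$ as $\beta\to\infty$ [20]. This proves 3). (Q.E.D)

The population learning coefficient therefore describes the first half of the ladder on the logarithmic scale. On the second half, the slope can change and can depend on the sample. In the following theorems, we keep the assumptions and notation of Theorem 1, and all limits are uniform on $A_{n,k}$ for fixed $k$.

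**Theorem 2:** If $\log\beta_n/\log n\to\tau\in(0,\infty)\setminus\Sigma$ and $r>1$, then

$$I(\beta_n,r\beta_n)\to\mathcal I(\lambda(\tau),r),\qquad J(\beta_n,r\beta_n)\to\mathcal J(\lambda(\tau),r).$$

(proof) By Theorem 1, $(\beta_nY,\beta_nY')$ converges in law and in moments to $(G_1,G_2/r)$, where $G_1,G_2$ are independent gamma variables with shape $\lambda(\tau)$. Equation (2) gives the first limit.

The probability (1) is a bounded continuous function of this pair. Its expectation therefore converges to the exchange ratio of the limiting pair. This is $1$ if $\lambda(\tau)=0$. Otherwise, as in (3), it equals $2\Pr(G_1<G_2/r)$. This is $\mathcal J(\lambda(\tau),r)$, because $G_1/(G_1+G_2)$ has a beta distribution. (Q.E.D)

The sequence $\beta_n$ is arbitrary, so the convergence is uniform when $\log\beta_n/\log n$ stays in a compact subset of $(0,\infty)\setminus\Sigma$. We can now count the temperatures, including those needed to cross the critical scales.

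**Theorem 3:** For either design criterion,

$$\frac{K_n}{\log n}\to\int_0^1\frac{d\tau}{\log R(\lambda(\tau))}.$$

(proof) Choose one compact interval $Q$ in each component of $(0,1)\setminus\Sigma$, so that the remaining gaps in $[0,1]$ have total length at most $\epsilon<1$. Write $n^Q=\{n^\tau:\tau\in Q\}$.

Suppose that the slope on $Q$ is $\lambda>0$, and let $r>R(\lambda)$. By Theorem 2, for large $n$ no pair $(\beta,r\beta)$ with $\beta\in n^Q$ satisfies the criterion. By monotonicity, neither does any wider pair. An admissible ladder thus has at least $|Q|\log n/\log r-O(1)$ temperatures in $n^Q$. Summing over $Q$ and letting $r\downarrow R(\lambda)$ and $\epsilon\downarrow0$ proves the lower bound.

For the upper bound, use on each $n^Q$ a geometric progression of ratio $r<R(\lambda)$. It is admissible for large $n$ by Theorem 2. It remains to fill the gaps, for which we use a convexity argument in the spirit of [17]. By (4), it suffices there to ensure $I\le I_1$, where $I_1=I_0$ or $I_1=2(1-J_0)^2$.

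The range $0\le\beta\le1$ needs $O(1)$ temperatures, since $H_n$ is bounded. Divide the other ranges into $O(\epsilon\log n)$ blocks $[\beta,2\beta]$, shortening the last block of each gap. In a block, insert points that divide the range of $\beta$ into $M$ equal parts, and points that divide the range of $U$ into $M$ equal parts. This makes at most $2M$ steps. By (2), each has $I\le\beta U(\beta)/M^2$. So the block needs at most $2+2\sqrt{\beta U(\beta)/I_1}$ steps.

Since $U$ is nonincreasing, $\beta U(\beta)\le2\int_{\beta/2}^\beta U$. The number of gaps does not depend on $\epsilon$. Hence

$$\sum_{\rm blocks}\beta U(\beta)\le C\int_0^nU=-C\log Z_n(n)=O(\log n).$$

By the Cauchy–Schwarz inequality, the gaps need $O(\sqrt\epsilon\log n)$ temperatures in total. Letting $r\uparrow R(\lambda)$ and $\epsilon\downarrow0$ completes the proof. (Q.E.D)

The construction shows that a piecewise geometric ladder, supplemented by $o(\log n)$ temperatures, is asymptotically shortest. Jumps of $\ell$ do not appear in the count. The next theorem shows that they do affect the running of the algorithm.

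**Theorem 4:**

1) If $\ell$ is continuous on $(0,1)$, then $\inf_{0<\beta\le n/r}J(\beta,r\beta)\ge n^{-o(1)}$ for each fixed $r>1$.

2) Suppose that $\ell$ jumps at some $\tau_0<1$ and that $\varphi$ is bounded below on $W$ by a positive constant. Then there are $C,\theta>0$ such that the following holds for all large $n$. Take any ladder of $K$ temperatures, and Metropolis updates with any symmetric proposals, which may depend on the data and the temperature. In the stationary chain, the expected number of trips contained in $M$ sweeps is at most $CMKn^{-\theta}$.

(proof) In part 1), the nondecreasing functions $\tau\mapsto-\log Z_n(n^\tau)/\log n$ converge pointwise on $[0,1]$ to the continuous function $\ell$, with $\ell(0)=0$. They therefore converge uniformly. The second bound in (4) gives the claim for $\beta\ge1$. For $\beta\le1$ it gives a positive constant.

For part 2), let $V(s)$ be the prior mass of $\{H_n\le s\}$. Put $\beta_0=n^{\tau_0}$ and $\Delta=\ell(\tau_0+)-\ell(\tau_0)>0$. Choose $c_0>0$ smaller than the minimum of all $\psi$ in $\mathcal C$, and put $s=c_0/\beta_0$.

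Identity (5) holds for all $\beta$. By uniqueness of Laplace transforms, the prior distribution of $H_n$ is the sum of the images of the measures $e^{-c_\alpha\cdot x}\omega_\alpha d\sigma$ under $e^{-a_\alpha\cdot x}\psi_\alpha$. Terms with $\tau_\alpha\le\tau_0$ have energy above $s$ and do not contribute to $V(s)$. The others contribute at most $e^{c_0}$ times their value in (5) at $\beta_0$. The minimum of their $\Lambda_\alpha(\tau_0)$ is $\ell(\tau_0+)$, so Lemma 3 gives

$$V(s)\le n^{-\ell(\tau_0+)+o(1)}.$$

For every $\tau>\tau_0$ we have $Z_n(n^\tau)\le V(s/2)+e^{-n^\tau s/2}$. Hence

$$V(s/2)\ge n^{-\ell(\tau_0+)-o(1)}.$$

By Theorem 1, the mean of $e^{\beta_0H_n/2}$ under $p_{\beta_0}$, which is $Z_n(\beta_0/2)/Z_n(\beta_0)$, is bounded. By Markov's inequality there is $C_0$ with

$$V(C_0/\beta_0)\ge Z_n(\beta_0)/2=n^{-\ell(\tau_0)+o(1)}.$$

Write $\beta=y\beta_0\log n$ with $y\ge0$. Use $Z_n(\beta)\ge e^{-\beta s'}V(s')$ with $s'=C_0/\beta_0$ and with $s'=s/2$. Uniformly in $y$, we obtain

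$$\frac{V(s)e^{-\beta s}}{Z_n(\beta)}\le n^{o(1)}\min\{n^{-\Delta+C_0y},\,n^{-c_0y/2}\}\le n^{-\theta}\tag{7}$$

for any $\theta<c_0\Delta/(2C_0+c_0)$ and large $n$.

Let $A=\{H_n\le s\}$. For a symmetric proposal $Q$, the stationary probability that a Metropolis update leaves $A$ is

$$\frac1{Z_n(\beta)}\int_Adw\int_{W\setminus A}Q(w,dw')\min\{e^{-\beta H_n(w)}\varphi(w),\,e^{-\beta H_n(w')}\varphi(w')\}\le\frac{\sup\varphi}{\inf\varphi}\cdot\frac{V(s)e^{-\beta s}}{Z_n(\beta)} .$$

By reversibility, the probability of entering $A$ is the same. Also $p_0(A)\le n^{-\theta}$ by (7). Since $\tau_0<1$, we have $p_n(W\setminus A)\le e^{-ns}/Z_n(n)\le n^{-\theta}$ for large $n$.

A swap does not change the state carried by a label. So every trip starts in $A$, or ends outside $A$, or contains a Metropolis update that enters $A$. Each occurrence of one of these three events belongs to at most one trip. There are $2M+1$ observation times and $MK$ updates. Adding the probabilities proves the bound. (Q.E.D)

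## V. DISCUSSION

We consider two questions: how far the design for a fixed energy remains valid, and what the exchange ratio fails to detect.

The examples use the following model. Let $H,G$ be polynomials, and define a model on $\{-1,0,1\}$ by

$$p(\pm1|w)=C^{-1}e^{-H(w)\pm G(w)},$$

with $C$ large and the remaining mass at $0$. Let $X=\pm1$ with equal probabilities, and let the prior be uniform. Then $L_n=H-\bar XG+\log C$, where $\bar X$ is the sample mean. In the estimates below, $\sqrt n|\bar X|$ lies in a compact subset of $(0,\infty)$.

First, let $W$ be the unit ball, $H=|w|^8$ and $G=|w|^2$. This is a radial variant of the example in [21]. For $1\le\beta\le n^{2/3}$ we have $Z_n(\beta)\asymp\beta^{-d/8}$. For larger $\beta$ there are two cases.

- If $\bar X<0$, the quadratic term dominates and $Z_n(\beta)\asymp(\beta n^{-1/2})^{-d/2}$.
- If $\bar X>0$, the minimum is a sphere with $|w|^2\asymp n^{-1/6}$, and $Z_n(\beta)\asymp n^{-d/12}(\beta n^{-2/3})^{-1/2}$.

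So at $\tau=2/3$ the slope changes from $d/8$ to either $d/2$ or $1/2$, each with limiting probability $1/2$. For $d=8$ and the ratio $r=2$, the limiting exchange ratio is $2/3$ below this scale. Above it, the ratio is about $0.35$ or $0.78$, according to the sign of $\bar X$.

A geometric progression therefore does not equalize the exchange ratio. A constant symmetrized Kullback divergence does not equalize it either. For small $I$, the formula of [10] gives $1-J\approx\sqrt I\,\Gamma(\lambda+\frac12)/(\sqrt{\pi\lambda}\,\Gamma(\lambda))$, and $\lambda$ now varies along the ladder.

Second, let $W=[-1,1]^d$ with $d\ge2$, write $w=(w_1,w')$, and take

$$H=1-w_1^2+(1+w_1)|w'|^2,\qquad G=w_1 .$$

Suppose $\bar X>0$. Then $H_n\asymp(1-w_1)+|w'|^2$ on $\{w_1\ge0\}$, and $H_n-2\bar X\asymp1+w_1$ on $\{w_1\le0\}$. Hence, for $\beta\ge1$,

$$Z_n(\beta)\asymp\beta^{-(d+1)/2}+\beta^{-1}e^{-2\beta\bar X}.$$

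The profile is $\tau$ for $\tau\le1/2$ and $(d+1)\tau/2$ for $\tau>1/2$. At $\beta\asymp\sqrt n\log n$, the mass moves from the broad well to the narrow one, within a window of relative width of order $1/\log n$.

For a deterministic geometric ladder of fixed ratio, the probability that a temperature falls in this window tends to zero, by the central limit theorem. Two adjacent distributions then concentrate on different halves of $W$. So the smallest exchange ratio tends to zero on an event of limiting probability $1/2$.

Theorem 3 repairs the exchange ratio with $O(\log n)$ temperatures, but this does not repair the algorithm. Taking $s=2\bar X$ in the left side of (7) gives the bound $O(n^{-(d-1)/4}\log n)$ for all $\beta$. The conclusion of Theorem 4 thus holds here for every $\theta<(d-1)/4$.

It is known that first-order transitions and wells of unequal width obstruct tempering [2], [22]. Here the transition is produced by sampling noise in a fixed model of fixed dimension. The population energy has no such transition, since its profile is $\lambda_0\tau$.

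Our results have limits. The dimension is fixed, and the constants depend on the model and the true distribution. We have shown only that the set of profiles is countable. We prove no upper bound on the mixing time, and a continuous profile need not guarantee fast mixing.

## VI. CONCLUSION

For analytic Bayesian models under (A1)–(A3), with no realizability or variance condition, we have established the following as $n\to\infty$.

1) Away from finitely many critical scales, the exchange ratio and the symmetrized Kullback divergence are determined by a random rational step function $\lambda(\tau)$.
2) The least number of temperatures is $\log n\int_0^1d\tau/\log R(\lambda(\tau))+o(\log n)$. A piecewise geometric ladder with $o(\log n)$ additional temperatures attains it.
3) For a prior bounded below, a jump of the profile before the posterior forces a polynomially small trip rate per temperature, for every ladder and all symmetric Metropolis proposals.

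It remains to find the mixing time for specific local updates, and to construct an exchange scheme that crosses the jumps efficiently.
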